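\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\IDM}{\mathrm{IDM}}

\title{Path-Independent Reserve Matching\\ with a Beneficiary Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
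\maketitle

\begin{abstract}
In reserve systems with beneficiary and eligibility thresholds, Evren's mechanism IMMAM respects priorities, is path independent, and allocates as many units as possible. It may, however, make no beneficiary assignment at all. For every rational $\lambda=a/n\in[0,1]$ in lowest terms, we construct a deterministic polynomial-time mechanism that respects priorities, is path independent, and makes at least a fraction $\lambda$ of the largest possible number of beneficiary assignments. With $k$ categories, it allocates at least
$\lambda e^\circ+(1-\lambda)e^*-(1-1/n)(k-1)$
units. Here $e^*$ is the largest size of a matching, and $e^\circ$ is the largest size of a matching that maximizes beneficiary assignments. The case $\lambda=0$ is IMMAM. For each such $\lambda$ and each $k\ge2$, the bound is tight, additive term included, among deterministic path-independent mechanisms with this guarantee. A variant keeps priorities and path independence, is Pareto optimal for the two objectives, and attains two thirds of both maxima, up to an additive loss of $2(k-1)/3$ in the number of units.
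\end{abstract}

\section{Introduction}

When vaccines, school seats or public positions are scarce, a reserve system divides them among categories. Each category has its own priority ordering and its own intended recipients, called beneficiaries. In the threshold reserve model of \citet{Evren}, a category may also serve patients who are eligible for it without being its beneficiaries. The designer then has two aims: to allocate many vaccines, and to make many \emph{beneficiary assignments}, in which a patient is served by a category of which she is a beneficiary. These aims conflict.

Evren's main theorem settles the conflict entirely in favor of the first aim. His Iterative Max-in-Max Assignment Mechanism (IMMAM) maximizes the number of vaccines allocated and, subject to that, the number of beneficiary assignments. It respects arbitrary priorities, and its choice of patients is path independent. The last property ensures that no patient is hurt when another leaves, and that stable outcomes exist when patients rank several institutions \citep{CY}.

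This resolution can be extreme. In some markets half of the vaccines could go to their beneficiaries, and IMMAM makes no beneficiary assignment. Reversing the order of the aims can halve the number of vaccines allocated. A designer who is accountable for both numbers needs something in between, and a coin toss between the two extremes provides it only on average. The known evidence on such compromises is negative: \citet{GJK} require beneficiary assignments to form a given share of all assignments, and find that this is at odds with path independence.

We show that a compromise exists when the guarantee is measured against what the market allows, and we determine its exact worst-case cost. Let $e^*$ and $b^*$ be the largest possible numbers of assignments and of beneficiary assignments. Let $e^\circ$ be the largest number of assignments compatible with $b^*$ beneficiary assignments. For every rational $\lambda=a/n\in[0,1]$ in lowest terms, our \emph{Inflated Demand Mechanism} makes $e$ assignments, $b$ of them beneficiary assignments, where
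\begin{equation}\label{eq:main}
b\ \ge\ \lambda b^*,\qquad
e\ \ge\ \lambda e^\circ+(1-\lambda)e^*-\Bigl(1-\frac1n\Bigr)(k-1)
\end{equation}
and $k$ is the number of categories. Like IMMAM, it is deterministic, accepts every market, respects priorities, is path independent, and never hurts a patient when supply grows. At $\lambda=0$ the additive term vanishes and the mechanism is IMMAM, so Evren's theorem is one endpoint of ours.

Sections~\ref{sec:model} and~\ref{sec:axioms} give the model and the axioms. Section~\ref{sec:imp} shows that, for every $k\ge2$, the second bound in \eqref{eq:main} is tight among deterministic path-independent mechanisms that satisfy the first. It also shows that no compromise of this kind comes from maximizing a fixed function of $e$ and $b$, with ties broken by these two numbers.

Section~\ref{sec:IDM} presents the mechanism and two further results. Up to the additive term, the mechanism allocates at least $2\sqrt2-2\approx0.828$ times as many vaccines as the best matching with $b\ge\lambda b^*$, and no larger constant is possible for all $\lambda$ under path independence. A variant always returns an outcome that is Pareto optimal in $(e,b)$. Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains the proofs.

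\section{The Threshold Reserve Model}\label{sec:model}

We use the model of \citet{Evren}. A \textbf{market} $(\PP,\CC,r,\pi)$ has a finite set $\PP$ of \textbf{patients} and a set $\CC$ of $k\ge1$ \textbf{categories}. Category $c$ holds $r_c\ge1$ vaccines and ranks the patients by a strict \textbf{priority ordering} $\pi_c$. Two thresholds cut off top segments $\BB_c\subseteq\EE_c$ of this ordering. These are the \textbf{beneficiaries} of $c$ and the patients \textbf{eligible} for $c$.

A \textbf{matching} $\mu$ is a set of patient--category pairs in which each patient appears at most once and each category $c$ at most $r_c$ times. We write $e(\mu)$ for its number of pairs, and $b(\mu)$ for its number of pairs $(p,c)$ with $p\in\BB_c$.

A \textbf{mechanism} assigns a matching to every market. Thus all mechanisms in this paper are deterministic and satisfy Evren's \emph{universal domain} requirement. Given a market and $X\subseteq\PP$, the \textbf{sub-market} of $X$ is obtained by deleting all other patients. We write $\Ch_r(X)$, or $\Ch(X)$, for the set of patients whom the mechanism matches in this sub-market.

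\section{Feasibility Axioms and Desiderata}\label{sec:axioms}

\subsection{Feasibility Axioms}

\begin{definition}
A matching $\mu$ \textbf{complies with eligibility requirements} if $p\in\EE_c$ for all $(p,c)\in\mu$. It \textbf{respects priorities} if, for all $(p,c)\in\mu$, category $c$ ranks $p$ above every unmatched patient.
\end{definition}

From now on, every matching is required to comply with eligibility requirements. A mechanism has a property of matchings if all its outcomes do.

\subsection{Desiderata}

The benchmarks of a market are
\[
e^*=\max_\mu e(\mu),\qquad b^*=\max_\mu b(\mu),\qquad e^\circ=\max\{e(\mu): b(\mu)=b^*\}.
\]
A matching is \textbf{max-in-max} if it maximizes $b$ subject to $e=e^*$. It is \textbf{non-wasteful} if no unmatched patient is eligible for a category with a vaccine left. It is \textbf{undominated} if no matching is at least as good in both $e$ and $b$ and better in one. The pairs $(e(\mu),b(\mu))$ of undominated matchings form the \textbf{frontier} of the market.

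\begin{definition}
A matching $\mu$ meets the \textbf{$\lambda$-guarantee} if $b(\mu)\ge\lambda b^*$. We write $e_\lambda$ for the largest size of such a matching.
\end{definition}

Throughout, $\lambda=a/n\in[0,1]$ is a fraction in lowest terms, so that $n=1$ for $\lambda\in\{0,1\}$. We put
\[
h=n-a,\qquad \Delta=\Bigl(1-\frac1n\Bigr)(k-1),\qquad \rho(\lambda)=1-\frac{\lambda(1-\lambda)}{2-\lambda}.
\]
The remaining desiderata compare outcomes across markets.

\begin{definition}
A mechanism is \textbf{path independent} if $\Ch(X\cup Y)=\Ch(\Ch(X)\cup\Ch(Y))$ for all $X,Y$. It is \textbf{resource monotone} if $\Ch_{r'}(X)\subseteq\Ch_r(X)$ whenever $r'\le r$.
\end{definition}

By a theorem of \citet{AM}, path independence is equivalent to the conjunction of two conditions. \textbf{Substitutability} requires $X\setminus\Ch(X)\subseteq X'\setminus\Ch(X')$ whenever $X\subseteq X'$. \textbf{Consistency} requires $\Ch(Y)=\Ch(X)$ whenever $\Ch(X)\subseteq Y\subseteq X$. Substitutability and resource monotonicity are the two comparative statics that Evren proves for IMMAM.

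\section{Impossibility Results}\label{sec:imp}

A family of small markets shows what a guarantee must cost.

\begin{example}\label{ex:gamma}
For integers $d,t\ge1$, the market $\Gamma(d,t)$ has categories $c_1,\dots,c_{d+1}$ with $t$ vaccines each, and groups $A_0,\dots,A_d$ of $t$ patients each. Members of $A_i$ are eligible for $c_{i+1}$ without being its beneficiaries. For $i\ge1$ they are also beneficiaries of $c_i$. They are eligible nowhere else.

The only matching that serves everyone sends each $A_i$ to $c_{i+1}$ and has $(e,b)=((d+1)t,0)$. The only matching that maximizes $b$ has $(e,b)=(dt,dt)$. The market $\Gamma(1,1)$ is Evren's example of the conflict between the two aims. \qed
\end{example}

In $\Gamma(1,t)$, the $\lambda$-guarantee forces the rejection of at least $\lceil\lambda t\rceil$ members of $A_0$. Under substitutability they stay rejected when other patients arrive, even if the newcomers would meet the guarantee on their own. This leads to the following bounds.

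\begin{theorem}\label{thm:imp}
Let $\MM$ be a substitutable mechanism that meets the $\lambda$-guarantee, and let $\mu$ denote its outcome.
\begin{enumerate}
\item For every $k\ge2$ there are markets with $k$ categories, with $e^*=2e^\circ$ arbitrarily large, in which $e(\mu)\le\lambda e^\circ+(1-\lambda)e^*-\Delta$.
\item There are markets with three categories and arbitrarily large $e_\lambda$ in which $e(\mu)\le\rho(\lambda)e_\lambda$.
\item If $\lambda>0$ and $\MM$ is undominated, there are markets with five categories and arbitrarily large $e^*$ in which $e(\mu)\le\frac23e^*$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:imp}. \end{proof}

It is natural to look for a compromise by computing the frontier and selecting a point on it. IMMAM and its reversal select the two endpoints. With a positive guarantee, this approach never allocates more than the reversal does.

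\begin{proposition}\label{prop:frontier}
Let $\lambda>0$, and let $\MM$ be substitutable and meet the $\lambda$-guarantee. If the number of vaccines that $\MM$ allocates depends only on the frontier of the market, then this number is at most $e^\circ$ in every market.
\end{proposition}
\begin{proof} See Appendix~\ref{app:frontier}. \end{proof}

\section{The Inflated Demand Mechanism}\label{sec:IDM}

The mechanism starts from a matching that maximizes beneficiary assignments. It then reopens a share $1-\lambda$ of every category. A patient who is already matched competes for only $1-\lambda$ of a vaccine, while an unmatched patient competes for a whole one. Relative to supply, her demand is therefore inflated. Everyone who obtains any positive amount is vaccinated, so rejected patients have no influence on the outcome. To pay for this rounding up, each full category sets aside less than one vaccine, at a price that can only rise as patients arrive.

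\subsection{Flows and Weights}

A \textbf{flow problem} consists of a bipartite graph between \emph{buyers} and categories, integer demands $D_i\ge0$, integer supplies $s_c\ge0$, and edge weights. For a vector $z$ on the edges, its \textbf{load} $z(v)$ is the sum of its entries on the edges at the vertex $v$. A \textbf{flow} is a nonnegative integer vector $x$ with $x(i)\le D_i$ for all buyers and $x(c)\le s_c$ for all categories. Matchings are the flows on the graph of eligible pairs with unit demands and supplies $r$. In particular, $\mu(c)$ is the number of patients whom $\mu$ assigns to $c$. We extend $e$, $b$ and all weights linearly to vectors.

Weights will be integer vectors, compared lexicographically. The weights of the edges of each problem will be linearly independent. Distinct flows then have distinct weights, and there is a unique \textbf{optimal} flow, the one of largest weight.

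Fix a precedence list of the categories. Order the eligible pairs by this list, and within a category by priority. A weight vector has three leading coordinates, then one coordinate for each eligible pair in this order, and finally one for each category. Let $\sigma$ and $\sigma'$ be the first two unit vectors, and let $\epsilon_c$ be the unit vector of category $c$. Define
\[
w_{pc}=\bigl(0,\ \mathbf 1[p\in\BB_c],\ 1;\ \mathbf 1_{(p,c)};\ 0\bigr).
\]
These weights are positive, and $w_{pc}>w_{p'c}$ whenever $c$ ranks $p$ above $p'$.

The optimal matching for the weights $w_{pc}$ has $(e,b)=(e^\circ,b^*)$. The optimal matching for the weights $w_{pc}+\sigma$ is the lexicographically largest max-in-max matching. This is the outcome of IMMAM, which scans the pairs in the above order and keeps a pair exactly when some max-in-max matching contains it together with those kept before.

For $X\subseteq\PP$, let $V(X,s)$ be the largest $w$-weight of a matching of patients in $X$ under supplies $s$. The \textbf{price} of category $c$ is the value of its last vaccine:
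\[
\theta_c(X,r)=V(X,r)-V(X,r-\mathbf 1_c).
\]

\subsection{The Mechanism and Its Properties}

\noindent\textbf{Inflated Demand Mechanism $\IDM_\lambda$.} The input is a market with patient set $X$.
\begin{enumerate}
\item Compute the optimal matching $m$ for the weights $w$, the set $S$ of patients it matches, and the prices $\theta_c=\theta_c(X,r)$.
\item For each category $c$, add a \textbf{placeholder} buyer $\delta_c$ adjacent only to $c$. Compute the optimal flow $x$ of the following \textbf{inflated problem}.
\begin{itemize}
\item Category $c$ has supply $hr_c$.
\item Patients in $S$ have demand $h$, and patients in $X\setminus S$ have demand $n$. The pair $(p,c)$ has weight $w_{pc}+\sigma$.
\item The placeholder $\delta_c$ has demand $n-1$ if $\theta_c>0$, and demand $0$ otherwise. Its edge has weight $\theta_c+\sigma-\epsilon_c$.
\end{itemize}
\item Let $T=S\cup\{p\in X:x(p)>0\}$. Among the matchings that match exactly the patients in $T$ and use only pairs used by $m$ or $x$, return the one of largest $w$-weight.
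\end{enumerate}

\begin{example}
Take $\Gamma(1,4)$ and $\lambda=2/3$, so that $n=3$ and $h=1$. Step 1 sends $A_1$ to $c_1$. In Step 2 the members of $A_1$ move to $c_2$. Of the four units of $c_1$, the placeholder takes two and the highest-ranked member of $A_0$ takes two. The outcome has $(e,b)=(5,3)$, whereas IMMAM gives $(8,0)$. Without the placeholder, a second member of $A_0$ would be admitted, and the guarantee would fail. \qed
\end{example}

The following is our main result.

\begin{theorem}\label{thm:main}
For every rational $\lambda\in[0,1]$, the mechanism $\IDM_\lambda$ is well defined on every market and runs in polynomial time. It complies with eligibility requirements, respects priorities, and is non-wasteful, path independent and resource monotone. Its outcome $\mu$ satisfies
\[
b(\mu)\ge\lambda b^*\qquad\text{and}\qquad e(\mu)\ge\lambda e^\circ+(1-\lambda)e^*-\Delta .
\]
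Moreover, $\IDM_0$ and IMMAM have the same outcome in every market.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

By Theorem~\ref{thm:imp}(1), the term $\Delta$ cannot be lowered for any $\lambda$ and any $k\ge2$, even by a substitutable mechanism that ignores priorities.\footnote{Theorem~\ref{thm:main} also covers more than two thresholds. Replace $\mathbf 1[p\in\BB_c]$ by any nonnegative integer score that weakly decreases down $\pi_c$, and let $b$ be the total score. Appendix~\ref{app:main} uses no other property of the indicator. The next two results do use its values $0$ and $1$.} The two theorems also measure the loss caused by path independence itself, that is, the loss relative to the best matching with the same guarantee.

\begin{corollary}\label{cor:ratio}
The outcome $\mu$ of $\IDM_\lambda$ satisfies
\[
e(\mu)\ge\Bigl(1-\frac\lambda2\Bigr)e^*-\Delta
\qquad\text{and}\qquad
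e(\mu)\ge\rho(\lambda)e_\lambda-\Delta\ge(2\sqrt2-2)e_\lambda-\Delta .
\]
No substitutable mechanism that meets the $\lambda$-guarantee attains a factor larger than $1-\lambda/2$ in the first bound, or larger than $\rho(\lambda)$ in the second, with an additive term depending only on $k$ and $\lambda$. The infimum of $\rho(\lambda)$ is $2\sqrt2-2$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:ratio}. \end{proof}

\subsection{Undominated Outcomes}

For $0<\lambda<1$, the outcome of $\IDM_\lambda$ is not guaranteed to lie on the frontier. A designer who insists on this can use $\IDM'_\lambda$, the mechanism obtained by replacing $\sigma$ with $\sigma'$ throughout Step 2.

\begin{theorem}\label{thm:undom}
For every rational $\lambda\in[0,1]$, the mechanism $\IDM'_\lambda$ has all the properties in the first two sentences of Theorem~\ref{thm:main}. Its outcome $\mu$ maximizes $e+b$, and so is undominated. It satisfies
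\[
b(\mu)\ge\lambda b^*\qquad\text{and}\qquad e(\mu)\ge\min\Bigl\{\frac23,\,1-\frac\lambda2\Bigr\}e^*-\Delta .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:undom}. \end{proof}

For $\lambda>0$, parts 1 and 3 of Theorem~\ref{thm:imp} show that this factor is optimal among undominated substitutable mechanisms with the $\lambda$-guarantee. At $\lambda=2/3$ we obtain $b(\mu)\ge\frac23b^*$ and $e(\mu)\ge\frac23(e^*-k+1)$.

\section{Related Literature}\label{sec:lit}

Reserves were introduced by \citet{HYY}. \citet{SY} and \citet{PSUY} maximize the use of overlapping reserves under a baseline priority. \citet{AB} and \citet{BEK} obtain priority-respecting matchings of maximum size with category-specific priorities. The latter paper encodes priorities as small perturbations of edge weights, as we do. More recently, \citet{DIY} combine maximum reserve utilization and category-specific priorities with strategy-proof deferred acceptance. These rules attain a maximum exactly and do not trade one count against another.

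The closest papers are \citet{Evren} and \citet{GJK}. From the first we take the model, the order on pairs, the basic example, and the use of alternating chains to prove path independence. Theorem~\ref{thm:main} contains Evren's results on the properties, path independence and comparative statics of IMMAM as its case $\lambda=0$.

\citet{GJK} characterize and compute the frontier. They prove that it is concave and that the size changes by at most a factor of two along it. We use both facts and include short derivations. They also show that mechanisms with a beneficiary-share guarantee, a lower bound on $b/e$, can respect priorities but violate path independence. Our guarantee bounds $b/b^*$, so the two results are compatible.

Path-independent rules with distributional aims are commonly derived by optimizing an objective with an exchange property \citep{KTY,EMY}. Proposition~\ref{prop:frontier} shows that selecting from the frontier alone cannot give our bounds. Our monotonicity lemmas for flow problems, Lemmas~\ref{lem:tight} and~\ref{lem:price}, are versions of classical facts going back to \citet{Shapley}. Mixing two matchings in a single market is also routine. What is new is the use of inflated demands and priced placeholders, which makes the rounded mixture path independent across all sets of patients at the smallest possible additive loss.

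\section{Conclusion}\label{sec:concl}

Path independence does not force a designer to rank the two aims of a reserve system lexicographically. Any rational fraction of the attainable beneficiary assignments can be guaranteed while priorities are respected, and Theorems~\ref{thm:imp} and~\ref{thm:main} give the exact worst-case cost in vaccines.

One question remains open here. For $0<\lambda<1$ we do not claim that the number of chosen patients grows with the set of applicants. Our results therefore give stable outcomes with several institutions, but they do not establish that deferred acceptance is strategy-proof. We do not know whether that property is compatible with the bound of Theorem~\ref{thm:main}.

\appendix
\section{Omitted Proofs}\label{app}

We use two textbook facts \citep{Sch}. A network flow polytope with integer bounds has integer vertices. An integer flow of largest weight can be found in time polynomial in the binary length of the data.

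\subsection{Proof of Theorem~\ref{thm:imp}}\label{app:imp}

\emph{Part 1.} Choose $t$ with $at\equiv1\pmod n$, so that $\lceil\lambda t\rceil=\lambda t+1-1/n$. There are arbitrarily large such $t$. Take $k-1$ disjoint copies of $\Gamma(1,t)$, and merge their second categories into one category with $(k-1)t$ vaccines and no beneficiaries. This market has $e^\circ=(k-1)t$ and $e^*=2(k-1)t$.

In the sub-market of the patients of one copy, $b^*=t$. Hence at least $\lceil\lambda t\rceil$ vaccines of its first category go to $A_1$, and at least that many members of $A_0$ are rejected. By substitutability they are rejected in the whole market. Summing over the copies,
\[
e(\mu)\le(k-1)\bigl(2t-\lceil\lambda t\rceil\bigr)=\lambda e^\circ+(1-\lambda)e^*-\Delta .
\]

\emph{Part 2.} If $\lambda\in\{0,1\}$, then $\rho(\lambda)=1$ and the inequality holds in every market. Otherwise, for an integer $j\ge1$, take $\Gamma(1,hj)$ and add a separate category with $aj$ vaccines and $aj$ new patients as its beneficiaries. Then $b^*=nj$. The matching that serves everyone has $b=aj=\lambda b^*$, so $e_\lambda=(2-\lambda)nj$. As in Part 1, $\MM$ rejects at least $\lambda hj=\lambda(1-\lambda)nj$ patients. Thus $e(\mu)\le\rho(\lambda)e_\lambda$.

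\emph{Part 3.} Take the disjoint union of $\Gamma(1,1)$ and $\Gamma(2,t)$, where $e^*=3t+2$. As $\lambda>0$, one patient of $\Gamma(1,1)$ is rejected, so this component contributes at most $(1,1)$ to $(e,b)$.

In $\Gamma(2,t)$, label the members of $A_0,A_1,A_2$ with $0,1,2$, and the vaccines of $c_1,c_2,c_3$ with $2,1,0$. The two labels of an assignment sum to $3$ if it is a beneficiary assignment and to $2$ otherwise. Hence $2e+b\le6t$ in this component. If $\mu$ made $2t+j$ assignments there, with $1\le j\le t$, we would have
\[
e(\mu)\le2t+j+1,\qquad b(\mu)\le2t-2j+1.
\]
Split $\Gamma(2,t)$ into $t$ copies of $\Gamma(2,1)$. Use $(3,0)$ in $j-1$ of them, $(2,2)$ in the others, and $(2,0)$ in $\Gamma(1,1)$. The total is $(2t+j+1,\,2t-2j+2)$, which dominates $\mu$. Therefore $e(\mu)\le2t+1\le\frac23e^*$. \qed

\subsection{Proof of Proposition~\ref{prop:frontier}}\label{app:frontier}

Fix a market and let $N=e^*-e^\circ$; we may assume $N\ge1$. By integrality, the largest $b$ among matchings of a given size is the value of a linear program with the size on its right-hand side. It is therefore concave in the size. So the frontier consists of the points
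\[
(e^\circ+j,\ b^*-d_1-\dots-d_j),\qquad 0\le j\le N,
\]
for integers $1\le d_1\le\dots\le d_N$ with sum at most $b^*$.

Build a second market from disjoint copies of $\Gamma(d_1,1),\dots,\Gamma(d_N,1)$. Add $e^\circ-\sum_jd_j$ isolated pairs, each made of a one-vaccine category and an eligible patient, who is a beneficiary in exactly $b^*-\sum_jd_j$ of the pairs. Since $\Gamma(d,1)$ has frontier $\{(d,d),(d+1,0)\}$, the two markets have the same frontier.

The second market has $e^\circ+N$ patients. In the sub-market of each $\Gamma(d_j,1)$, the guarantee requires $b>0$, so some patient is rejected. By substitutability, $\MM$ allocates at most $e^\circ$ vaccines in the second market, and hence also in the first. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We treat $\IDM_\lambda$ and $\IDM'_\lambda$ together. Let $\tau\in\{\sigma,\sigma'\}$ be the vector used in Step 2, and let $\tilde w$ denote the weights of the inflated problem. They are linearly independent, because each placeholder edge has its own category coordinate and each remaining edge has its own pair coordinate. Let $\nu$ be the optimal matching of the market for the weights $w_{pc}+\tau$.

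When comparing sub-markets, we work on the graph of the whole market and give absent patients demand zero. This changes no comparison of weights. The coordinates of absent pairs are zero in every price and in the weight of every flow, and the other coordinates keep their order.

\subsubsection*{Chains and monotonicity}

A \textbf{chain} is the vector of a simple path or cycle, with $+1$ on edges traversed from a buyer to a category and $-1$ on edges traversed the other way. Its load is zero except at the ends of a path. A placeholder has only one edge, so it can lie on a chain only as such an end.

Let $z$ be an integer vector on the edges. A \textbf{source} of $z$ is a buyer with $z(i)>0$ or a category with $z(c)<0$. A \textbf{sink} is a buyer with $z(i)<0$ or a category with $z(c)>0$.

\begin{lemma}[Flow decomposition]\label{lem:dec}
The vector $z$ is a sum of chains whose nonzero entries agree in sign with $z$. Each path among them runs from a source to a sink, and each vertex $v$ is an end of exactly $|z(v)|$ paths.
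\end{lemma}
\begin{proof}
Replace each edge $(i,c)$ by $|z_{ic}|$ arcs, directed toward $c$ if $z_{ic}>0$ and toward $i$ otherwise. Remove directed cycles while there are any. Then repeatedly remove a maximal directed path. It starts at a vertex with no incoming arc and ends at one with no outgoing arc, so its removal reduces the imbalance of each end by one.
\end{proof}

We speak of the chains and paths \emph{of} $z$ for one such decomposition. Suppose that $x,x'\ge0$ and that $\zeta$ is a chain of $x'-x$. Then $x+\zeta$ and $x'-\zeta$ lie between $x$ and $x'$ on every edge and in every load. To check that they are flows, we only need to examine the ends of $\zeta$.

\begin{lemma}\label{lem:tight}
Let $x$ and $x'$ be the optimal flows of two problems $(D,s,u)$ and $(D',s',u')$ on the same graph, with $D'\ge D$ and $s'\le s$. Suppose that the weights satisfy $u'\ge u$ on placeholder edges and $u'=u$ elsewhere. If a patient $p$ has $D_p>0$ and $x(p)=0$, then $x'(p)=0$.
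\end{lemma}
\begin{proof}
Otherwise some path $\zeta$ of $x'-x$ starts at $p$. It ends at a category $c$ with $x(c)<x'(c)\le s_c$, or at a buyer $j$ with $x'(j)<x(j)\le D'_j$. In both cases $x+\zeta$ is a flow of the first problem and $x'-\zeta$ is a flow of the second. Thus $u(\zeta)<0<u'(\zeta)$. But a placeholder edge can only be the last edge of $\zeta$, where it has sign $-1$. Hence $u'(\zeta)\le u(\zeta)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:price}
Let $m,S,\theta$ come from Step 1 for $(X,r)$.
\begin{enumerate}
\item[(a)] We have $\theta_c\ge0$, with $\theta_c>0$ exactly when $m(c)=r_c$. If $p\in X\setminus S$ is eligible for $c$, then $\theta_c>w_{pc}$.
\item[(b)] If $S\subseteq Y\subseteq X$, then Step 1 gives the same $m$ and $\theta$ for $(Y,r)$.
\item[(c)] If $X\subseteq X'$ and $r'\le r$, and $S',\theta'$ come from $(X',r')$, then $X\setminus S\subseteq X'\setminus S'$ and $\theta'_c\ge\theta_c$ for all $c$.
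\end{enumerate}
\end{lemma}
\begin{proof}
Let $m^c$ be the optimal matching for $(X,r-\mathbf 1_c)$. By Lemma~\ref{lem:tight}, it matches only patients in $S$. Thus $m$ and every $m^c$ remain available in $Y$, which proves (b).

The first claim of (a) follows from the uniqueness of $m$. For the second, adding $(p,c)$ to $m^c$ gives a matching for $(X,r)$ other than $m$. So $w(m^c)+w_{pc}<w(m)$.

The first claim of (c) is Lemma~\ref{lem:tight}. For the second, we may assume $m(c)=r_c$ by (a). Let $g$ be optimal for $(X',r'-\mathbf 1_c)$. Then $g(c)<m(c)$, so some path $\zeta$ of $g-m$ starts at $c$. It ends at a category $c'$ with $m(c')<g(c')\le r_{c'}$, or at a patient $j\in X$ with $g(j)=0$. Hence $m+\zeta$ is a matching for $(X,r-\mathbf 1_c)$, and $g-\zeta$ is a matching for $(X',r')$. Adding their weights gives
\[
V(X,r-\mathbf 1_c)+V(X',r')\ \ge\ V(X,r)+V(X',r'-\mathbf 1_c),
\]
which is $\theta'_c\ge\theta_c$.
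\end{proof}

\subsubsection*{The inflated problem}

We extend $m$ and $\nu$ by zero to the placeholder edges. Call a patient $p\in X\setminus S$ \textbf{partly served} if $0<x(p)<n$.

\begin{lemma}\label{lem:infl}
The flow $x$ of Step 2 has the following properties.
\begin{enumerate}
\item[(a)] $x(p)=h$ for every $p\in S$.
\item[(b)] For each category $c$, at most one partly served patient $p$ has $x_{pc}>0$. If there is one, then $x(\delta_c)=n-1$.
\item[(c)] $x(c)\ge h\nu(c)$ for every category $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $x(p)<h$. Some path $\zeta$ of $hm-x$ starts at $p$, and its positive entries lie on pairs of $m$. It ends at a category with $x(c)<hm(c)$, or at a buyer $j$ with $x(j)>hm(j)$. Such a buyer is a placeholder or belongs to $X\setminus S$. In all cases $x+\zeta$ is a flow, so $\tilde w(\zeta)<0$.

If $\zeta$ ends at a category or a patient, then $m-\zeta$ is a matching, so $w(\zeta)>0$. As $\tilde w(\zeta)$ equals $w(\zeta)+\tau$ or $w(\zeta)$, this is a contradiction.

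If $\zeta$ ends at $\delta_c$, delete its last edge to get a path $\zeta_0$ from $p$ to $c$. Then $m-\zeta_0$ is a matching for $(X,r-\mathbf 1_c)$, so $w(\zeta_0)\ge\theta_c$. Therefore
\[
\tilde w(\zeta)=w(\zeta_0)+\tau-(\theta_c+\tau-\epsilon_c)\ge\epsilon_c>0,
\]
again a contradiction.

(b) If two partly served patients used $c$, moving a unit at $c$ from the lower-ranked to the higher-ranked one would increase the weight. Suppose that one such patient $p$ uses $c$. Lemma~\ref{lem:price}(a) gives $\theta_c>w_{pc}>0$, so $\delta_c$ has demand $n-1$. The positive vector $\theta_c-w_{pc}$ vanishes in all category coordinates, and hence exceeds $\epsilon_c$. So the edge of $\delta_c$ is heavier than $(p,c)$. If $x(\delta_c)<n-1$, moving a unit from $(p,c)$ to that edge would increase the weight.

(c) Suppose that $x(c)<h\nu(c)$. Some path $\zeta$ of $h\nu-x$ ends at $c$. It starts at a patient $p\in X$ with $x(p)<h$, or at a category $c'$ with $h\nu(c')<x(c')\le hr_{c'}$. In particular, it contains no placeholder. Every patient in $X$ has demand at least $h$, so $x+\zeta$ is a flow and $\tilde w(\zeta)<0$. Also $\nu-\zeta$ is a matching, so $\tilde w(\zeta)>0$, a contradiction.
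\end{proof}

The next lemma transfers the units held by placeholders to the partly served patients.

\begin{lemma}\label{lem:round}
Step 3 is well defined, and its outcome $\mu$ satisfies $b(\mu)\ge\lambda b^*$. If $\tau=\sigma'$, then also $e(\mu)+b(\mu)\ge e^\circ+b^*$.
\end{lemma}
\begin{proof}
Decompose $x-hm$ into chains. By Lemma~\ref{lem:infl}(a), no buyer is a sink and no patient in $S$ is a source. Each buyer $i\notin S$ starts exactly $x(i)$ paths, all of which end at categories. Such a buyer is not an interior vertex of any chain, because $x-hm$ is nonnegative on its edges.

For each partly served patient $p$, choose a category $c$ with $x_{pc}>0$. Take $n-x(p)\le n-1$ of the paths that start at $\delta_c$, and replace their first edge by $(p,c)$. By Lemma~\ref{lem:infl}(b), there are enough such paths and no two patients choose the same category. The modified paths are simple, since they did not contain $p$ before.

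Let $Z$ be the family of paths, original or modified, that start at patients. Exactly $n$ of them start at each $p\in T\setminus S$, and none contains a placeholder. Put
\[
y=nm+\sum_{\zeta\in Z}\zeta .
\]
Negative entries of these paths occur only on pairs of $m$, and at most $h$ times on each. Hence $y\ge am$. Positive entries of $y$ occur only on pairs used by $m$ or $x$. We have $y(p)=n$ for $p\in T$, and $y(p)=0$ for all other patients. Counting the paths that end at $c$ gives
\[
y(c)\le nm(c)+\max\{0,\,x(c)-hm(c)\}=\max\{nm(c),\,am(c)+x(c)\}\le nr_c .
\]
Thus $y/n$ is a fractional matching that meets the constraints of Step 3. By integrality, it is a convex combination of matchings that meet them, so Step 3 is well defined. Since $\mu$ maximizes $w$ among those matchings, it maximizes $b$ among them. Therefore
\[
b(\mu)\ge b(y)/n\ge a\,b(m)/n=\lambda b^*.
\]

Now let $\tau=\sigma'$ and $\zeta\in Z$. The positive entries of $\zeta$ lie on pairs used by $x$, and subtracting $\zeta$ lowers the load at both of its ends. So $x-\zeta$ is a flow, and $\tilde w(\zeta)>0$. The first coordinate of $\tilde w(\zeta)$ is $0$ and the second is $e(\zeta)+b(\zeta)$, which is therefore nonnegative. As $e(\mu)=|T|=e(y)/n$, we get
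\[
e(\mu)+b(\mu)\ge\frac{e(y)+b(y)}n\ge e(m)+b(m)=e^\circ+b^*.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:size}
We have $e(\mu)\ge\lambda e^\circ+(1-\lambda)e(\nu)-\Delta$.
\end{lemma}
\begin{proof}
If $m$ fills every category, then $e(\mu)\ge e^\circ\ge e(\nu)$ and we are done. Otherwise, by Lemma~\ref{lem:price}(a), the placeholders have total demand at most $(n-1)(k-1)=n\Delta$. Lemma~\ref{lem:infl}(c) then gives $\sum_{p\in X}x(p)\ge h\,e(\nu)-n\Delta$. Using Lemma~\ref{lem:infl}(a),
\[
n|T|\ \ge\ ne^\circ+\sum_{p\in T\setminus S}x(p)\ =\ ae^\circ+\sum_{p\in X}x(p)\ \ge\ ae^\circ+h\,e(\nu)-n\Delta .\qedhere
\]
\end{proof}

\subsubsection*{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:round}, the mechanism is defined on every market and meets the $\lambda$-guarantee. It uses only eligible pairs.

\emph{Priorities.} Suppose that $(p',c)\in\mu$ and that $c$ ranks some $p\in X\setminus T$ above $p'$. Then $p$ is eligible for $c$, and $w_{pc}>w_{p'c}$. The pair $(p',c)$ is used by $m$ or by $x$, and in both of these $p$ has positive demand and zero load. Moving one unit from $(p',c)$ to $(p,c)$ contradicts the optimality of $m$ or of $x$.

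\emph{Non-wastefulness.} If $p\in X\setminus T$ is eligible for $c$, then $m(c)=r_c$ by Lemma~\ref{lem:price}(a). Suppose that $\mu(c)<m(c)$. Some path $\zeta$ of $m-\mu$ ends at $c$. Since $S\subseteq T$, it starts at a category. Then $\mu+\zeta$ meets the constraints of Step 3, and $m-\zeta$ is a matching. This gives both $w(\zeta)<0$ and $w(\zeta)>0$, which is impossible.

\emph{Substitutability and resource monotonicity.} Let $X\subseteq X'$ and $r'\le r$, and mark the objects computed for $(X',r')$ with primes. Let $p\in X\setminus T$. By Lemma~\ref{lem:price}(c), $p\notin S'$. The same lemma compares the two inflated problems. A patient with demand $n$ keeps that demand, and one with demand $h$ gets demand $h$ or $n$. The demands and weights of the placeholders weakly increase, and the supplies weakly decrease. Lemma~\ref{lem:tight} gives $x'(p)=0$, so $p\notin T'$. Taking $r'=r$ proves substitutability, and taking $X'=X$ proves resource monotonicity.

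\emph{Consistency.} Let $T\subseteq Y\subseteq X$. By Lemma~\ref{lem:price}(b), Step 1 has the same result for $Y$ as for $X$. The inflated problem for $Y$ is obtained from the one for $X$ by deleting patients whose load in $x$ is zero. So $x$ remains optimal and $T$ is unchanged. Together with substitutability, this gives path independence.

\emph{Running time.} The mechanism solves $k+3$ flow problems. Step 3 is one of them, with unit demands on $T$ and weights $w_{pc}+\sigma$ on the permitted pairs. Weight vectors have $O(k|X|)$ coordinates, and each coordinate of the weight of a flow has polynomial binary length. Reading the coordinates as digits in a large enough base turns the weights into integers of polynomial length and preserves the order of the flows. The time is thus polynomial in the size of the market and in $\log n$.

Everything so far holds for both values of $\tau$. Now let $\tau=\sigma$.

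\emph{Size.} The matching $\nu$ is the outcome of IMMAM, so $e(\nu)=e^*$. Lemma~\ref{lem:size} gives the stated bound.

\emph{The case $\lambda=0$.} Here $n=h=1$ and the placeholders have demand zero, so $x=\nu$. By Lemma~\ref{lem:infl}(a), $T$ is the set of patients matched by $\nu$. Among the matchings of size $e^*$, the matching $\nu$ has the largest $w$-weight. Hence $\mu=\nu$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ratio}}\label{app:ratio}

\begin{lemma}\label{lem:sum}
Every matching $g$ satisfies $e(g)+b(g)\le e^\circ+b^*$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a chain of $g-m$. As $m+\zeta$ is a matching, either $b(\zeta)\le-1$, or $b(\zeta)=0$ and $e(\zeta)\le0$. Every chain has $e(\zeta)\le1$. Hence $e(\zeta)+b(\zeta)\le0$, and we sum over the chains.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Since $b^*\le e^\circ$, Lemma~\ref{lem:sum} gives $e^*\le2e^\circ$ and
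\[
e_\lambda\le e^\circ+(1-\lambda)b^*\le(2-\lambda)e^\circ .
\]
So $\lambda e^\circ+(1-\lambda)e^*$ is at least $(1-\lambda/2)e^*$. As $e^*\ge e_\lambda$, it is also at least
\[
\Bigl(\frac{\lambda}{2-\lambda}+1-\lambda\Bigr)e_\lambda=\rho(\lambda)e_\lambda .
\]
With $v=2-\lambda$ we have $\rho(\lambda)=v+2/v-2\ge2\sqrt2-2$, and this value is approached as $\lambda\to2-\sqrt2$. The bounds now follow from Theorem~\ref{thm:main}. The optimality of the factors follows from parts 1 and 2 of Theorem~\ref{thm:imp}, whose markets grow while $k$ stays fixed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undom}}\label{app:undom}

Appendix~\ref{app:main}, with $\tau=\sigma'$, proves the listed properties and the $\lambda$-guarantee. By Lemmas~\ref{lem:round} and~\ref{lem:sum}, $\mu$ maximizes $e+b$. It remains to bound $e(\mu)$. Here $\nu$ maximizes $e+b$ and, subject to that, $e$.

Let $g$ be a matching of size $e^*$, and decompose $g-m$ into chains. Adding any subfamily of them to $m$ gives a matching. At least $e^*-e^\circ$ chains have $e(\zeta)=1$, and we select exactly that many. Each has $b(\zeta)\le-1$. Let $n_1$ of them have $b(\zeta)=-1$, and let $n_2$ be the number of the others.

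Adding the first $n_1$ chains to $m$ keeps $e+b$ at its maximum, so $e(\nu)\ge e^\circ+n_1$. Adding all the selected chains leaves $b$ nonnegative, so $n_1+2n_2\le b^*\le e^\circ$. Thus $e^*=e^\circ+n_1+n_2\ge2n_1+3n_2$. By Lemma~\ref{lem:size},
\[
e(\mu)+\Delta\ \ge\ e^\circ+(1-\lambda)n_1\ =\ e^*-\lambda n_1-n_2\ \ge\ \Bigl(1-\max\Bigl\{\frac\lambda2,\frac13\Bigr\}\Bigr)e^*,
\]
which is the stated bound. \qed

\end{document}
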